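\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}

\def\xb{\mathbf{x}}
\def\Xb{\mathbf{X}}
\def\Zb{\mathbf{Z}}
\def\zb{\mathbf{z}}
\def\ub{\mathbf{u}}
\def\Db{\mathbf{D}}
\def\E{{\rm E}}
\def\cX{\mathcal{X}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}
\def\th{\widehat{\theta}}

\title{Two Nearest Neighbors Suffice for Root-$n$ Donor Imputation in Any Dimension under Complex Survey Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With four or more continuous covariates, the bias of nearest neighbor imputation is in general not negligible relative to its standard error. We show that the second nearest neighbor is enough to remove this bias in every fixed dimension $d$. A vanishing fraction of the nonrespondents, chosen without looking at the survey variable, receive the value of their second nearest respondent. All the others keep their nearest one. The imputed mean is then root-$n$ equivalent to the nearest neighbor estimator corrected with the true regression function. This holds when $s+\beta>d/2$, where $s$ is the smoothness of the regression function and $\beta\le1$ that of the densities of respondents and nonrespondents. No estimator of any kind has a lower threshold. The result extends to $\beta>1$ under additional smoothness near the boundary of the support. It needs no condition on second-order inclusion probabilities and covers cluster and systematic sampling. We also prove asymptotic normality and give a consistent variance estimator.
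\end{abstract}

\section{Introduction}

Nearest neighbor imputation fills in the missing answer of a nonrespondent, the recipient, by copying the answer of the respondent with the closest covariates, the donor. It is the $k$-nearest neighbor ($k$-NN) regressor with $k=1$, evaluated at the nonrespondents. The method is popular because it needs no parametric model, imputes only values that someone has reported, and lets one donor supply a whole block of answers.

With $d$ continuous covariates and $n$ sampled units, a donor lies at a distance of about $n^{-1/d}$ from its recipient. \citet{has26} studies the $k$-NN regressor under complex survey designs and finds this curse of dimensionality in its rate of convergence. That paper also observes how restricted the theory of imputation has remained. \citet{cs00,cs01} and \citet{sw08} treat a single covariate, while \citet{yk19,yk20} first reduce the covariates to one score.

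The literature on matching estimators explains the restriction. \citet{ai06} show that the bias can dominate the standard error. Even in smooth models it has order $n^{-2/d}$, so it is negligible in general only for $d\le3$; see \citet{vty25}. \citet{jin26} finds the same limit for matching without replacement.

The usual remedy changes the imputed value. \citet{ai11} and \citet{ldh23} add a regression adjustment, as does recent work on mass imputation \citep{mass26}. \citet{hm24} fit a polynomial to a fixed number of neighbors. Their bias is negligible when the regression function has smoothness $s>d/2$, with no smoothness assumed of the covariate density. Their guarantee requires 17 neighbors for $d=2$ and 30 for $d=3$. Estimators based on higher-order influence functions need only $s+\beta>d/2$, where $\beta$ is the smoothness of the response probability \citep{lmnr17}, and this threshold is optimal \citep{rtlv09}. None of these methods is a donor imputation.

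Another remedy keeps observed values and changes the donors. The work closest to ours is that of \citet{ht16}, from which we take the idea of drawing each donor among the nearest respondents subject to balancing equations. They balance the totals of a fixed set of auxiliary variables. They note that a solution may not exist, and they recommend enlarging the donor pool until it does. \citet{kal20} and \citet{wz23} develop large-sample theory for matching under aggregate balance criteria, without confining donors to a fixed number of nearest neighbors. We know of no result showing that a bounded pool of nearest donors allows root-$n$ inference in a nonparametric model of arbitrary dimension.

We prove that a pool of two is enough, whatever $d$ is. Our rule moves $o(n)$ recipients from their nearest to their second nearest respondent. It uses neither the survey variable nor the values of $s$ and $\beta$. It makes the bias negligible and adds nothing to the asymptotic variance. For $\beta\le1$ it does so throughout the range $s+\beta>d/2$, so a hot deck attains the smoothness threshold of the best possible estimators. To our knowledge the result is new even for independent and identically distributed (i.i.d.) data.

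Section~\ref{sec:not} sets up the framework and Section~\ref{sec:est} defines the estimators. Section~\ref{sec:cond} lists and explains the conditions. The main results are stated and proved in Section~\ref{sec:main}, using three propositions established in the Appendix. Section~\ref{sec:sharp} shows that neither the size of the pool nor the threshold can be lowered. Section~\ref{sec:close} concludes.

\section{Context and Notation}\label{sec:not}

A sample $S$ of size $n$ is drawn from a population $U$ of size $N$, with inclusion probabilities $\pi_i$. We consider a sequence of populations and designs with $n\to\infty$, as in \citet{if82}, and omit its index. The population values follow a superpopulation model. Unit $i$ has covariates $\Xb_i\in\cX\subset\mathbb R^d$, a survey variable $Y_i$, and a response indicator $R_i$. The covariates are observed on $S$. The survey variable is observed only on the set of respondents $S_1=\{i\in S:R_i=1\}$. The recipients form the set $S_0=S\setminus S_1$.

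The target and its Horvitz--Thompson estimator under complete response are
\[
\theta=\frac1N\sum_{i\in U}Y_i,\qquad \th_\pi=\frac1n\sum_{i\in S}w_iY_i,\qquad\text{where } w_i=\frac{n}{N\pi_i}.
\]
We write $Y_i=m(\Xb_i)+\eps_i$, where $m$ is the regression function.

Let $\cG$ be a $\sigma$-field that determines $S$ and the weights. Typically it is generated by the sample, the design variables, and any cluster effects acting on the covariates or on response. Let $\cF$ be generated by $\cG$, all covariates, the response indicators, and the independent random numbers used for imputation. The symbol $\E$ refers to all sources of randomness.

For $s>0$, let $C^s$ be the space of functions on $\mathbb R^d$ with bounded derivatives up to order $b=\lceil s\rceil-1$, those of order $b$ being H\"older with exponent $s-b$. Its norm is $\|\cdot\|_s$. We write $B(\xb,t)$ for the closed Euclidean ball of radius $t$, and $Q(\zb,t)=\zb+[-t/2,t/2]^d$ for the cube of side $t$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

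\section{Nearest Neighbor Imputation Estimators}\label{sec:est}

Fix $k\ge1$. The case of main interest is $k=1$; larger values give fractional imputation. For $i\in S_0$, let $(\Xb_{i,l},Y_{i,l})$ be the data of the $l$th nearest respondent to $\Xb_i$. Ties have probability zero under our conditions. Given switching indicators $J_i\in\{0,1\}$, we impute
\begin{equation}\label{eq:imp}
Y_i^*=\frac1k\Big\{\sum_{l=1}^kY_{i,l}+J_i\,(Y_{i,k+1}-Y_{i,k})\Big\}.
\end{equation}
When $k=1$, this is the value of the nearest respondent if $J_i=0$ and that of the second nearest if $J_i=1$. The imputed estimator is
\[
\th=\frac1n\Big(\sum_{j\in S_1}w_jY_j+\sum_{i\in S_0}w_iY_i^*\Big)=\frac1n\sum_{j\in S_1}a_jY_j .
\]
Here $a_j$ is $w_j$ plus $1/k$ times the total weight of the recipients served by $j$. We put $a_j=0$ for $j\in U\setminus S_1$. If there are at most $k$ respondents, all the $a_j$ and $J_i$ are set to zero. This event has exponentially small probability, affects none of the bounds below, and is not mentioned again.

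Define the matching discrepancy of a function $\varphi$ by
\[
\Delta(\varphi)=\frac1n\sum_{j\in S}(a_j-w_j)\varphi(\Xb_j).
\]
Then
\begin{equation}\label{eq:dec}
\th=\frac1n\sum_{i\in S}w_im(\Xb_i)+\frac1n\sum_{j\in S_1}a_j\eps_j+\Delta(m).
\end{equation}
Ordinary $k$-NN imputation has $J_i=0$ for all $i$. We denote its estimator, weights, and discrepancy by $\th^0$, $a_j^0$, and $\Delta^0$. Our benchmark is the hypothetical estimator
\[
\th^*=\th^0-\Delta^0(m),
\]
which is ordinary $k$-NN imputation corrected with the true regression function.

We now choose the switches. Put
\[
q=\max(1,\lfloor d/2\rfloor),\qquad \mu=(\log n)^6,\qquad h=(\mu/n)^{1/d}.
\]
For a window center $\zb\in\mathbb R^d$, let $M_\zb$ be the set of recipients with covariates in $Q(\zb,h)$, and $M_\zb^+$ the set of those with covariates in $Q(\zb,2h)$. For numbers $\psi_{\zb i}$, define
\begin{align*}
\Gamma_\zb(\varphi)={}&\frac1{nk}\sum_{i\in M_\zb}w_i\sum_{l=1}^k\{\varphi(\Xb_{i,l})-\varphi(\Xb_i)\}\\
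&+\frac1{nk}\sum_{i\in M_\zb^+}\psi_{\zb i}\,w_i\{\varphi(\Xb_{i,k+1})-\varphi(\Xb_{i,k})\}.
\end{align*}
The balancing constraints of the window are
\begin{equation}\label{eq:bal}
\Gamma_\zb(P)=0\ \text{ for all polynomials $P$ of degree at most $q$},\qquad 0\le\psi_{\zb i}\le2^{-d}.
\end{equation}
Call the window \emph{active} if every $i\in M_\zb^+$ has at least $k+1$ respondents within distance $h$ and \eqref{eq:bal} has a solution. In an active window, take the unique solution that minimizes $\sum_i\psi_{\zb i}^2$. Set $\psi_{\zb i}=0$ if the window is inactive or if $i\notin M_\zb^+$. Finally, draw the $J_i$ independently, with success probabilities
\[
\psi_i=h^{-d}\int_{\mathbb R^d}\psi_{\zb i}\,d\zb\in[0,1].
\]
From now on, $\th$ refers to this rule. If $\E_J$ denotes expectation over the draws, Fubini's theorem gives
\begin{equation}\label{eq:fub}
\E_J\Delta(\varphi)=h^{-d}\int\Gamma_\zb(\varphi)\,d\zb .
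\end{equation}

The numbers $\psi_{\zb i}$ depend on $\zb$ only through the sets $M_\zb$ and $M_\zb^+$. These sets are constant on each of at most $(4n+1)^d$ boxes. For fixed $d$, the rule therefore requires polynomially many convex quadratic programs. It does not require knowledge of $\cX$.

The proof has three steps. First, the displacements from recipients to their neighbors are nearly centered, so the imbalance in a window is of smaller order than its number of recipients. The available switches point in all directions, and a small fraction of them can cancel that imbalance. Second, the rule is local and commutes with translations. Its expected discrepancy therefore inherits the smoothness of the densities, which improves the order of the bias from $h^s$ to $h^{s+\beta}$, up to logarithms and a boundary term. Third, so few switches leave the variance unchanged. Averaging over all window positions is the device behind the averaged shifted histogram of \citet{sco85}.

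\section{Conditions}\label{sec:cond}

In the list below, $\lambda\in(0,1)$ and $\beta\ge0$ are constants, and all bounds hold with probability one. Conditions (C1) to (C5) give the rate of convergence. The others are used only for inference.

\begin{enumerate}[({C}1):]
\item Given $\cG$, the pairs $(\Xb_i,R_i)$, $i\in S$, are independent. The weights satisfy $\lambda\le w_i\le1/\lambda$.
\item The set $\cX$ is the closure of a bounded Lipschitz domain. For $i\in S$ and $a\in\{0,1\}$, the measure $\Pr(\Xb_i\in\cdot\,,R_i=a\mid\cG)$ has a density $f_{ia}$ on $\cX$. On $\cX$,
\[
f_{i0}+f_{i1}\le1/\lambda,\qquad f_{i1}\ge\lambda(f_{i0}+f_{i1}),\qquad \bar f_a:=\frac1n\sum_{i\in S}f_{ia}\ge\lambda .
\]
\item If $\beta=0$, the $f_{ia}$ have a fixed common modulus of continuity on $\cX$. If $\beta>0$, they extend to functions with $\|f_{ia}\|_\beta\le1/\lambda$.
\item Given $\cF$, the residuals $\eps_i$, $i\in U$, have mean zero and a covariance matrix with operator norm at most $1/\lambda$.
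\item We have $m\in C^s$ for some $s>0$ with $s+\beta>d/2$. If $\beta>1$, then $m$ also coincides on a neighborhood of $\partial\cX$ with a function $m_0\in C^{s_0}$, where $s_0\ge s$ and $s_0+1>d/2$.
\item Given $\cF$, the residuals are independent, with fourth moments at most $1/\lambda$ and variances $\sigma^2(\Xb_i)$. The function $\sigma^2$ is continuous and positive on $\cX$.
\item We have $n/N\to\kappa\in[0,1]$. There are nonrandom functions $g_{la}$ such that, in probability, for $l\in\{0,1,2\}$, $a\in\{0,1\}$, and every $\xb\in\cX$,
\[
\frac1n\sum_{i\in S}w_i^lf_{ia}(\xb)\to g_{la}(\xb),\qquad \frac1N\sum_{i\in U}\sigma^2(\Xb_i)\to\int_\cX\sigma^2(g_{10}+g_{11}).
\]
\item The variable $T_n=\sqrt n\{n^{-1}\sum_{S}w_im(\Xb_i)-N^{-1}\sum_Um(\Xb_i)\}$ converges in distribution to $\mathcal N(0,\tau^2)$ for some $\tau\ge0$.
\item There is a known $n\times n$ matrix $\mathbf A$ with operator norm at most $1/\lambda$ such that $n^{-1}\mathbf m^\top\mathbf A\mathbf m\to\tau^2$ in probability, where $\mathbf m=(m(\Xb_i))_{i\in S}$.
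\end{enumerate}

Condition (C1) places no restriction on the dependence among the sample membership indicators. Suppose that the population units are i.i.d.\ and that the sample is drawn using design variables $\Zb_i$, as in \citet{has26}. Let $\cG$ be generated by $S$ and all the $\Zb_i$. The required independence then holds for every such design, including stratified, cluster, multistage, and systematic designs. The bounds on $w_i$ say that the inclusion probabilities are of order $n/N$. The sampling fraction may tend to zero.

Conditions (C2) and (C3) concern the law of $(\Xb_i,R_i)$ given the design information. Every compact convex set with nonempty interior is an admissible $\cX$. A continuous variable that belongs to $\cG$ cannot also be one of the $d$ matching covariates, since it would have no conditional density.

Condition (C4) says that sampling and nonresponse are ignorable for the mean of $Y$ given the covariates. It allows residuals with bounded variances to be correlated within clusters of bounded size.

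Condition (C5) lets smoothness of the densities replace smoothness of the regression function. For $\beta\le1$ it is simply $s+\beta>d/2$. For $\beta>1$, the neighborhood of the boundary is fixed but may be arbitrarily thin.

Condition (C6) is a standard assumption on the imputation model. The first limits in (C7) are limits of Horvitz--Thompson means of bounded variables. Conditions (C8) and (C9) ask that normal inference for the mean of $m(\Xb)$ be possible under complete response. For simple random sampling without replacement, one takes $\mathbf A=(1-n/N)(\mathbf I-n^{-1}\mathbf 1\mathbf 1^\top)$.

\section{Rate of Convergence and Asymptotic Normality}\label{sec:main}

\begin{proposition}\label{prop:main}
Let $d\ge1$ and $k\ge1$ be fixed, and assume (C1) to (C5). Then:
\begin{enumerate}[(a)]
\item the expected number of switches is $\E\sum_{i\in S_0}J_i=o(n)$;
\item $\E(\th-\th^*)^2=o(n^{-1})$;
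\item $\E(\th-\th_\pi)^2=O(n^{-1})$ and $\E(\th-\th_\pi)=o(n^{-1/2})$.
\end{enumerate}
The bounds are uniform over models with the same constants and boundary neighborhood in the conditions, and with $m$ and $m_0$ in fixed H\"older balls.
\end{proposition}

In particular, $\th$ is root-$n$ consistent whenever the complete-response estimator is.

\begin{proof}
Part (a) is contained in Proposition~\ref{prop:weights} of the Appendix. We next show that
\begin{equation}\label{eq:neg}
\E\Delta(m)^2=o(n^{-1}).
\end{equation}
Note that $q+1>d/2$. If $\beta\le1$, Proposition~\ref{prop:disc} applies to $m$ with exponent $\min(s+\beta,q+1)>d/2$, which gives \eqref{eq:neg}. If $\beta>1$, apply it to $m_0$, with exponent $\min(s_0+1,q+1)$. Apply it also to $m-m_0$, which vanishes near $\partial\cX$, with exponent $\min(s+\beta,q+1)$. Both exponents exceed $d/2$, and $\Delta$ is linear, so \eqref{eq:neg} holds again.

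Equation~\eqref{eq:dec} gives
\[
\th-\th^*=\frac1n\sum_{j\in S}(a_j-a_j^0)\eps_j+\Delta(m),\qquad
\th-\th_\pi=\frac1n\sum_{j\in S}(a_j-w_j)\eps_j+\Delta(m).
\]
All the coefficients are $\cF$-measurable. By (C4), the two residual terms have mean zero. Their second moments are at most $Cn^{-2}\E\sum_j(a_j-a_j^0)^2$ and $Cn^{-2}\E\sum_j(a_j-w_j)^2$. By Proposition~\ref{prop:weights}, these are $o(n^{-1})$ and $O(n^{-1})$, respectively. Together with \eqref{eq:neg}, this proves (b) and (c). The bounds used from the Appendix have the stated uniformity.
\end{proof}

To describe the variance, let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. For $\ub\in\mathbb R^d$, let $H_\ub$ be the event that $B(\ub,\|\ub\|)$ contains fewer than $k$ points of $\Pi$. Put
\begin{gather*}
\alpha_{k,d}=\frac1{k^2}\iint\Pr(H_\ub\cap H_{\ub'})\,d\ub\,d\ub',\qquad
V_1=\int_\cX\sigma^2(g_{10}+g_{11}),\\
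V_2=\int_\cX\sigma^2\Big(g_{21}+\frac{2g_{11}g_{10}}{g_{01}}+\frac{g_{20}}k+\alpha_{k,d}\frac{g_{10}^2}{g_{01}}\Big).
\end{gather*}
Constants of this kind describe the variance of ordinary matching estimators \citep{ai06,ch24}. If $v$ is the volume of $B(\ub,\|\ub\|)$, then $\Pr(H_\ub)$ is the probability that a Gamma$(k,1)$ variable exceeds $v$. Integrating in $v$, and bounding the joint probability by that for the larger ball, gives
\begin{equation}\label{eq:alpha}
\int\Pr(H_\ub)\,d\ub=k,\qquad \alpha_{k,d}\le1+1/k .
\end{equation}

\begin{proposition}\label{prop:clt}
Assume (C1) to (C8). Then $\sqrt n(\th-\theta)$ converges in distribution to $\mathcal N(0,V)$, where $V=\tau^2+V_2-\kappa V_1>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:dec} and \eqref{eq:neg},
\[
\sqrt n(\th-\theta)=T_n+W_n+o_p(1),\qquad W_n=\frac1{\sqrt n}\sum_{j\in U}\Big(a_j-\frac nN\Big)\eps_j .
\]
Given $\cF$, the terms of $W_n$ are independent and centered. By (C7) and Proposition~\ref{prop:weights}, their total conditional variance converges in probability to $V_2-2\kappa V_1+\kappa V_1$. The sum of their conditional fourth moments is at most $Cn^{-2}(\sum_ja_j^4+n)=O_p(n^{-1})$. Lyapunov's theorem gives
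\[
\E(e^{\mathrm itW_n}\mid\cF)\to\exp\{-t^2(V_2-\kappa V_1)/2\}\quad\text{in probability}.
\]
Since $T_n$ is $\cF$-measurable, the limit law follows from (C8) and bounded convergence. Finally, $w_i\ge n/N$ implies $g_{21}\ge\kappa g_{11}$ and $g_{11}\ge\kappa g_{01}$. Hence $V_2-\kappa V_1\ge k^{-1}\int_\cX\sigma^2g_{20}>0$.
\end{proof}

For i.i.d.\ data with equal weights, $\kappa=0$, and response probability $p(\xb)$, the efficiency bound is ${\rm Var}\{m(\Xb)\}+\E\{\sigma^2(\Xb)/p(\Xb)\}$ \citep{hah98}. By \eqref{eq:alpha}, $V$ is at most $1+1/k$ times this bound.

Variance estimation needs only a consistent regressor, with no rate. Let $\widetilde m(\xb)$ be the mean of $Y$ over the $\lceil\sqrt n\,\rceil$ respondents nearest to $\xb$, or zero if there are too few respondents. Put $\widetilde{\mathbf m}=(\widetilde m(\Xb_i))_{i\in S}$ and
\[
\widehat V=\frac1n\widetilde{\mathbf m}^\top\mathbf A\widetilde{\mathbf m}+\frac1n\sum_{j\in S_1}a_j\Big(a_j-\frac nN\Big)\{Y_j-\widetilde m(\Xb_j)\}^2 .
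\]

\begin{corollary}
Assume (C1) to (C9). Then $\widehat V\to V$ in probability, and $(\th-\theta)/(\widehat V/n)^{1/2}$ is asymptotically standard normal.
\end{corollary}

\begin{proof}
Each fixed ball centered in $\cX$ contains at least $cn$ respondents with probability tending to one. By compactness, the largest neighborhood radius used by $\widetilde m$ tends to zero in probability. Given $\cF$, an average of $\lceil\sqrt n\,\rceil$ residuals has fourth moment $O(n^{-1})$. Since $m$ is uniformly continuous,
\[
\frac1n\sum_{i\in S}\{\widetilde m(\Xb_i)-m(\Xb_i)\}^4=o_p(1).
\]
The matrix $\mathbf A$ has bounded norm, and $n^{-1}\sum_S(a_j^4+\eps_j^4)=O_p(1)$. By H\"older's inequality, replacing $\widetilde m$ with $m$ changes $\widehat V$ by $o_p(1)$. By Chebyshev's inequality given $\cF$, so does replacing $\eps_j^2$ with $\sigma^2(\Xb_j)$. The resulting expression tends to $V$ by (C9) and Proposition~\ref{prop:weights}.
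\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{The Number of Neighbors}

The following example shows that the second neighbor is needed. Its first assertion is a simple instance of the bias expansions of \citet{ai06} and \citet{vty25}.

\begin{proposition}\label{prop:one}
Let $d\ge4$. There is a model satisfying (C1) to (C5), with infinitely differentiable densities and regression function, in which $\E(\th^0-\th_\pi)\sim-c\,n^{-2/d}$. In this model, any $\cF$-measurable choice of the $J_i$ in \eqref{eq:imp} with bias $o(n^{-1/2})$ satisfies $\E\sum_iJ_i\ge c\,n^{1-1/d}(\log n)^{-1/d}$ for large $n$.
\end{proposition}

\begin{proof}
Take i.i.d.\ units on $\cX=[0,1]^d$, equal weights, and independent standard normal residuals. Let $m\not\equiv0$ be smooth and compactly supported in the open cube, with $\int m=0$ and $|m|\le1/4$. Put $f_{i1}=1/2$ and $f_{i0}=1/2+m$.

By \eqref{eq:reg} in the Appendix, with probability $1-O(n^{-7})$ every recipient has $k+1$ respondents within distance $\rho=(A\log n/n)^{1/d}$. Recipients close to the boundary then contribute nothing to $\Delta^0(m)$. For a recipient at any other point $\xb$, the displacement $\Xb_{i,l}-\xb$, restricted to length at most $\rho$, has an isotropic law that does not depend on $\xb$. By Lemma~\ref{lem:local}, its second moment is asymptotic to a positive multiple of $n^{-2/d}$. Write $\nabla^2$ for the Laplacian. A Taylor expansion with remainder $O(\rho^3)$ gives
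\[
n^{2/d}\,\E\Delta^0(m)\to c\int(1/2+m)\nabla^2m=-c\int\|\nabla m\|^2<0 .
\]
On the same event, each switch changes the discrepancy by at most $C\rho/n$. Since $n^{-1/2}\le n^{-2/d}$, the second assertion follows.
\end{proof}

\subsection{The Smoothness Threshold}

Consider $n$ i.i.d.\ observations with $\Xb\in[0,1]^d$ and binary $Y$, where $Y$ and $R$ are independent given $\Xb$. Let the respondent density be $f_{i1}=1/2$. Let $m$ and the inverse response probability $1/p$ range over sufficiently large H\"older balls of orders $s>0$ and $\beta>0$, with $m$ and $p$ bounded away from $0$ and $1$. \citet[Theorem~3.1]{rtlv09} prove that, if $s+\beta<d/2$, the minimax rate for estimating $\E Y$ is no faster than
\[
n^{-2(s+\beta)/(2s+2\beta+d)},
\]
which is slower than $n^{-1/2}$.

In this model $f_{i0}=(1/p-1)/2$, so (C1) to (C4) hold with uniform constants. For $0<\beta\le1$, Proposition~\ref{prop:main} gives the rate $n^{-1/2}$ uniformly as soon as $s+\beta>d/2$. Thus, for these $\beta$ and apart from the case $s+\beta=d/2$, imputation from the two nearest respondents is uniformly root-$n$ consistent over the model whenever any estimator is.

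\section{Closing Remarks}\label{sec:close}

The curse of dimensionality of the $k$-NN regressor need not carry over to the imputed mean. One binary choice per recipient is enough to remove the bias, and almost all recipients keep their usual donor. The choice does not involve $Y$. The same donors therefore serve every variable that shares the response pattern and satisfies the conditions, including categorical items and indicators $\mathbf 1\{Y\le y\}$.

The results are asymptotic for fixed $d$. The window size $(\log n)^6$ was chosen to keep the proofs short, the constants depend on $d$, and we make no claim about moderate samples. The case $s+\beta=d/2$ is left open, as is the weakest possible boundary condition for $\beta>1$. It would also be useful to treat densities that are not bounded below, and designs that spread the sample over the matching covariates themselves.

\appendix
\section*{Appendix: Propositions~\ref{prop:feas}, \ref{prop:disc}, and \ref{prop:weights}}

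Conditions (C1) to (C3) are assumed throughout, and $n$ is large. We work conditionally on $\cG$, so that the sampled units are independent and the weights are fixed. Except in part (b) of Proposition~\ref{prop:weights}, all bounds are uniform over models with the same constants in the conditions. They therefore also hold unconditionally. When a unit is deleted from the sample, $n$, $h$, and the other weights are left unchanged. We use the Efron--Stein inequality in the form ${\rm Var}(H)\le\sum_i\E(H-H^{(i)})^2$, where $H^{(i)}$ is any statistic that does not involve unit $i$ \citep[Theorem~3.1]{blm13}.

We use two standard properties of a bounded Lipschitz domain.
\begin{enumerate}[({G}1):]
\item For $\xb\in\cX$ and $0<t\le{\rm diam}(\cX)$, the set $B(\xb,t)\cap\cX$ contains a ball of radius $ct$.
\item For $0<\epsilon\le t$, the points of a ball of radius $t$ that lie within distance $\epsilon$ of $\partial\cX$ have volume at most $C\epsilon t^{d-1}$.
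\end{enumerate}
Put $r=n^{-1/d}$.

\begin{lemma}\label{lem:local}
The following statements hold even after up to three specified units are deleted.
\begin{enumerate}[(a)]
\item For $\xb\in\cX$ and $0\le t\le{\rm diam}(\cX)/r$, the probability that $B(\xb,tr)$ contains at most $k$ respondents is at most $C\exp(-ct^d)$.
\item Fix $t>0$. Uniformly over $\xb$ with $B(\xb,tr)\subset\cX$, the restriction of $\{(\Xb_j-\xb)/r:j\in S_1\}$ to $B(\mathbf 0,t)$ is within total variation distance $o(1)$ of a Poisson process of constant intensity $\bar f_1(\xb)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The count $L$ in (a) is a sum of independent Bernoulli variables. By (C2) and (G1), $\E L\ge ct^d$. Hence $\Pr(L\le k)\le e^k\E e^{-L}\le e^k\exp\{-(1-e^{-1})\E L\}$.

In (b), unit $j$ contributes a point with probability $p_j=O(n^{-1})$. Couple this Bernoulli number of points with a Poisson number having the same mean, as in \citet{lec60}. The total error is at most $\sum_jp_j^2=O(n^{-1})$. The resulting Poisson process has intensity $\bar f_1(\xb+r\ub)+O(n^{-1})$ at $\ub$. By (C3), this equals $\bar f_1(\xb)+o(1)$ uniformly on $B(\mathbf 0,t)$.
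\end{proof}

Put $\rho=(A\log n)^{1/d}r$. Call a recipient $i$ \emph{regular} if $B(\Xb_i,\rho)$ contains at least $k+1$ respondents and at most $A'\log n$ sampled units. By Lemma~\ref{lem:local}(a) and Chernoff's bound, we can fix $A$, and then $A'$, so that
\begin{equation}\label{eq:reg}
\Pr(i\text{ is not regular}\mid\Xb_i=\xb,R_i=0)\le Cn^{-8}\qquad\text{for all }\xb\in\cX .
\end{equation}
All recipients are thus regular with probability $1-O(n^{-7})$. Note that $\rho/h\to0$ and $\rho^2/(rh)\to0$.

A ball of radius $\rho$ can be covered by a bounded number of sets of diameter $\rho$. Each of these sets contains at most $A'\log n$ regular recipients. We obtain the following deterministic property.
\begin{enumerate}
\item[(D):] Every ball of radius $\rho$ contains at most $C\log n$ regular recipients. Consequently, deleting a unit changes the regularity or the $k+1$ nearest respondents of at most $C\log n$ recipients that are regular before or after the deletion.
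\end{enumerate}

\begin{proposition}\label{prop:feas}
There is a deterministic sequence $\eta_n\to0$ with the following property. For every $\zb$ such that $Q(\zb,h)$ meets $\cX$, with probability at least $1-Cn^{-7}$, the window is active and $\sum_i\psi_{\zb i}\le\eta_n|M_\zb^+|$.
\end{proposition}

\begin{proof}
Constants satisfy \eqref{eq:bal} automatically. Let $\mathcal P$ be the space of polynomials of degree at most $q$ with no constant term, equipped with the Euclidean norm of the coefficients. For $P\in\mathcal P$, put $P_\zb(\xb)=(h/r)P\{(\xb-\zb)/h\}$ and
\[
b_i(P)=w_i\sum_{l=1}^k\{P_\zb(\Xb_{i,l})-P_\zb(\Xb_i)\},\qquad
v_i(P)=w_i\{P_\zb(\Xb_{i,k+1})-P_\zb(\Xb_{i,k})\}.
\]
With $\chi_i$ the indicator that $i$ is regular, define
\[
F(P)=\sum_{i\in M_\zb}\chi_ib_i(P),\qquad G(P)=\sum_{i\in M_\zb^+}\chi_i\max\{v_i(P),0\}.
\]
Thus $F(P)$ is the imbalance in direction $P$, and $G(P)$ is the largest correction available in that direction. Let $\Db_{il}=(\Xb_{i,l}-\Xb_i)/r$. If $\|P\|=1$, $i\in M_\zb^+$ is regular, and $l\le k+1$, Taylor's formula gives
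\begin{equation}\label{eq:tay}
P_\zb(\Xb_{i,l})-P_\zb(\Xb_i)=\nabla P\Big(\frac{\Xb_i-\zb}h\Big)^{\!\top}\Db_{il}+O\Big(\frac{\rho^2}{rh}\Big).
\end{equation}
In particular, each term of $F(P)$ and $G(P)$ is at most $C\rho/r\le C\log n$ in absolute value.

\emph{Step 1: expectations.} Condition on $R_i=0$ and $\Xb_i=\xb$, where $B(\xb,\rho)\subset\cX$. By Lemma~\ref{lem:local}(a), the vectors $\chi_i\Db_{il}$ are uniformly integrable. By Lemma~\ref{lem:local} and \eqref{eq:reg}, their joint law is within total variation distance $o(1)$ of that of the $k+1$ points nearest the origin in a homogeneous Poisson process. The intensity of this process lies in $[\lambda,1/\lambda]$. The Poisson law is invariant under orthogonal maps, and its $k$th and $(k+1)$st points are distinct. Therefore, uniformly in $i$, $\xb$, and unit vectors $\mathbf e$, the conditional expectations satisfy
\begin{equation}\label{eq:iso}
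\E(\chi_i\Db_{il})=o(1),\qquad \E\big[\chi_i\max\{\mathbf e^\top(\Db_{i,k+1}-\Db_{ik}),0\}\big]\ge c .
\end{equation}

Let $\|P\|=1$. The expected number of recipients in $Q(\zb,2h)$ is at most $C\mu$. By (G2), the expected number of them within distance $\rho$ of $\partial\cX$ is at most $C\mu\rho/h$. Hence \eqref{eq:tay} and \eqref{eq:iso} give
\[
|\E F(P)|\le o(\mu)+C\mu\,\frac\rho h\,\frac\rho r=o(\mu).
\]
The cube $Q(\zb,2h)$ contains a ball of radius $h/2$ centered in $\cX$. By (G1), it contains a ball $B'\subset\cX$ of radius $ch$ whose distance from $\partial\cX$ exceeds $\rho$. The terms of $G$ are nonnegative, so we may keep only the recipients in $B'$. Using $\bar f_0\ge\lambda$, \eqref{eq:tay}, and \eqref{eq:iso}, we find
\[
\E G(P)\ge cn\int_{B'}\Big\|\nabla P\Big(\frac{\xb-\zb}h\Big)\Big\|\,d\xb-o(\mu)\ge c\mu .
\]
For the last inequality, consider the integral of $\|\nabla P\|$ over a ball of fixed radius centered in $[-1,1]^d$. It is positive and continuous in $P$ and in the center, so it is bounded below by compactness.

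\emph{Step 2: concentration.} Let $H$ be $F(P)$ or $G(P)$, with $\|P\|=1$, and let $H^{(i)}$ be its value after deleting unit $i$. By (D),
\[
|H-H^{(i)}|\le C(\log n)^2\,\mathbf 1\{\Xb_i\in Q(\zb,4h)\}.
\]
Reveal the units one at a time. The $i$th martingale difference of $H$ equals that of $H-H^{(i)}$. The differences are therefore bounded by $b=C(\log n)^2$, and their conditional variances sum to at most $v=C\mu(\log n)^4$. The inequality of \citet{fre75} gives
\[
\Pr(|H-\E H|>t)\le2\exp\{-t^2/(2v+2bt)\}.
\]
For $t=\mu(\log n)^{-1/4}$, the right side is at most $2\exp\{-c(\log n)^{3/2}\}$.

Both $F$ and $G$ are Lipschitz in $P$ with constant $Cn\log n$. Take a union bound over an $n^{-2}$-net of the unit sphere of $\mathcal P$, which has polynomial size. Combining this with Step~1 and \eqref{eq:reg}, we obtain a deterministic sequence $\eta_n\to0$ such that, with probability at least $1-Cn^{-7}$, all recipients are regular and
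\begin{equation}\label{eq:dom}
|F(P)|\le\eta_nG(P)\qquad\text{for all }P\in\mathcal P .
\end{equation}

\emph{Step 3: separation.} Work on this event. The linear forms $\sum_{i\in M_\zb^+}t_iv_i$ with $0\le t_i\le\eta_n$ make up a compact convex set, whose support function is $\eta_nG$. By \eqref{eq:dom} and the separating hyperplane theorem, this set contains $-F$. For large $n$ we have $\eta_n\le2^{-d}$ and $\rho\le h$. The window is then active, and \eqref{eq:bal} has a solution with all coordinates at most $\eta_n$. The selected solution consequently satisfies $\sum_i\psi_{\zb i}^2\le\eta_n^2|M_\zb^+|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

If $Q(\zb,h)$ does not meet $\cX$, then $M_\zb$ is empty, all the $\psi_{\zb i}$ vanish, and $\Gamma_\zb=0$. The remaining centers form a set of bounded volume.

\begin{proposition}\label{prop:disc}
Let $s>0$ and $\varphi\in C^s$. Then
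\[
\{\E\Delta(\varphi)^2\}^{1/2}\le C\|\varphi\|_s(\log n)^C\big\{n^{-t/d}+n^{-1/2-\min(s,1)/d}\big\},
\]
with $t=\min(s+\beta,s+1,q+1)$. If $\varphi$ vanishes within a fixed distance $\delta\in(0,1]$ of $\partial\cX$, the bound holds with $t=\min(s+\beta,q+1)$ and a constant that also depends on $\delta$.
\end{proposition}

The proof uses a lemma on the expected discrepancy of one window. Let $\widetilde\Gamma_\zb=\Gamma_\zb$ if the window is active, and $\widetilde\Gamma_\zb=0$ otherwise. For every configuration of units, $\widetilde\Gamma_\zb$ is a signed measure on $Q(\zb,4h)$ that is determined by the units in that cube. It has total variation at most $C|M_\zb^+|/n$, and it annihilates the polynomials of degree at most $q$. Define a signed measure $\gamma_\zb$ on $Q(\mathbf 0,4h)$ by
\[
\gamma_\zb(g)=h^{-d}\,\E\,\widetilde\Gamma_\zb\{g(\cdot-\zb)\}.
\]
It annihilates the same polynomials, and its total variation satisfies $\|\gamma_\zb\|\le C$.

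Fix a smooth kernel $K$, supported in the unit ball, with integral one and with vanishing moments of orders $1$ to $q+\lceil\beta\rceil$. Put $K_\epsilon(\ub)=\epsilon^{-d}K(\ub/\epsilon)$.

\begin{lemma}\label{lem:smooth}
If $0<\epsilon\le1$ and the distance from $\zb$ to $\partial\cX$ exceeds $\epsilon+2\sqrt d\,h$, then
\[
\Big\|\gamma_\zb-\int K_\epsilon(\ub)\gamma_{\zb+\ub}\,d\ub\Big\|\le C\mu^{\lceil\beta\rceil}\epsilon^\beta .
\]
\end{lemma}

\begin{proof}
The claim is immediate if $\beta=0$. If $\zb\notin\cX$, all the measures involved vanish. So let $\beta>0$ and $\zb\in\cX$. Then $Q(\zb',4h)\subset\cX$ for every $\zb'\in B(\zb,\epsilon)$.

For such a center $\zb'$, record unit $i$ as $(\Xb_i-\zb',R_i)$ if $\Xb_i\in Q(\zb',4h)$, and as ``absent'' otherwise. Let $\Lambda_{i,\zb'}$ be the law of this record. It has density $f_{ia}(\zb'+\cdot)$ on $Q(\mathbf 0,4h)\times\{a\}$, with the remaining mass on ``absent''. The space of polynomials of degree at most $q$ is invariant under translations, so the construction in a window commutes with translations. Hence, for measurable $g$ with $|g|\le1$,
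\[
\gamma_{\zb'}(g)=\int\Psi_g\,d\Big(\bigotimes_{i\in S}\Lambda_{i,\zb'}\Big),
\]
where $\Psi_g$ does not depend on $\zb'$. Moreover, $|\Psi_g|$ is at most $C/\mu$ times the number of units present. All the dependence on $\zb'$ is now in the product measure, so no regularity of $\Psi_g$ is needed.

Let $b=\lceil\beta\rceil-1$. By (C3), the derivatives of $\Lambda_{i,\zb'}$ in $\zb'$ of orders $1$ to $b$ have total variation at most $Ch^d$. For orders $0$ to $b$, their increments between $\zb$ and $\zb'$ have total variation at most $Ch^d\|\zb-\zb'\|^{\beta-b}$.

Differentiate the product measure $b$ times by Leibniz's rule, and expand its increment between $\zb$ and $\zb'$ as a telescoping sum. Each resulting term is a product with $l\le b+1$ modified factors, exactly one of which is an increment. The other factors are probability measures, under which the expected number of units present is at most $C\mu$. The integral of $\Psi_g$ against such a term is at most
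\[
(Ch^d)^l\,\|\zb-\zb'\|^{\beta-b}\,\frac{C(l+\mu)}\mu
\]
in absolute value. There are at most $Cn^l$ terms with $l$ modified factors, and $nh^d=\mu$. The increments of the derivatives of order $b$ of $\zb'\mapsto\gamma_{\zb'}(g)$ are therefore at most $C\mu^{b+1}\|\zb-\zb'\|^{\beta-b}$. Taylor's formula and the moment conditions on $K$ give the stated bound for $g$. Take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
We may assume that $s\le q+1$ and $\|\varphi\|_s\le1$. Put $\widetilde\Delta(\varphi)=h^{-d}\int\widetilde\Gamma_\zb(\varphi)\,d\zb$.

\emph{Step 1: random draws and inactive windows.} The $J_i$ are drawn independently. For a regular recipient, $|\varphi(\Xb_{i,k+1})-\varphi(\Xb_{i,k})|\le C\rho^{\min(s,1)}$. Thus
\[
\E\{\Delta(\varphi)-\E_J\Delta(\varphi)\}^2\le Cn^{-1}\{\rho^{2\min(s,1)}+n^{-7}\}.
\]
By \eqref{eq:fub}, only inactive windows contribute to $\E_J\Delta(\varphi)-\widetilde\Delta(\varphi)$. We always have $|\Gamma_\zb(\varphi)|\le C$. By Proposition~\ref{prop:feas} and Minkowski's inequality, this difference has $L^2$ norm at most $Ch^{-d}n^{-7/2}\le Cn^{-2}$.

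\emph{Step 2: the variance of $\widetilde\Delta(\varphi)$.} Subtracting from $\varphi$ its Taylor polynomial at $\zb$ shows that $|\widetilde\Gamma_\zb(\varphi)|\le Ch^s|M_\zb^+|/n$ in every configuration. Deleting unit $i$ affects only the windows with $\zb\in Q(\Xb_i,4h)$. It therefore changes $\widetilde\Delta(\varphi)$ by at most $Ch^s/n$ times the number of units in $Q(\Xb_i,6h)$. This number has second moment at most $C\mu^2$. By the Efron--Stein inequality,
\[
{\rm Var}\{\widetilde\Delta(\varphi)\}\le C\mu^2h^{2s}/n .
\]

\emph{Step 3: the mean of $\widetilde\Delta(\varphi)$.} For bounded measurable $g$, write
\[
\nu(g)=\E\widetilde\Delta(g)=\int\gamma_\zb\{g(\zb+\cdot)\}\,d\zb ,
\]
so that $|\nu(g)|\le C\|g\|_\infty$. For smooth $g$, put $e(g)=\min(\|g\|_\infty,h^{q+1}\|D^{q+1}g\|_\infty)$, where $D^{q+1}g$ collects the partial derivatives of order $q+1$. Let $\gamma$ be any signed measure on $Q(\mathbf 0,4h)$ that annihilates the polynomials of degree at most $q$. Then $|\gamma\{g(\zb+\cdot)\}|\le C\|\gamma\|e(g)$. In particular, $|\nu(g)|\le Ce(g)$.

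A change of variables gives
\[
\nu(g-K_\epsilon*g)=\int\Big(\gamma_\zb-\int K_\epsilon(\ub)\gamma_{\zb+\ub}\,d\ub\Big)\{g(\zb+\cdot)\}\,d\zb .
\]
The measure in parentheses annihilates the same polynomials and vanishes for $\zb$ outside a bounded set. Away from the boundary we bound it by Lemma~\ref{lem:smooth}. The other centers have volume at most $C(\epsilon+h)$ by (G2), and there we use the bound $C$. Hence, for $0<\epsilon\le1$,
\begin{equation}\label{eq:key}
|\nu(g-K_\epsilon*g)|\le C\big(\mu^{\lceil\beta\rceil}\epsilon^\beta+\epsilon+h\big)\,e(g).
\end{equation}
The term $\epsilon+h$ can be omitted if $g$ vanishes within distance $\epsilon+4\sqrt d\,h$ of $\partial\cX$.

We now use a multiscale form of the twicing identity \citep{nhr04}. Take $\delta=1$ in the first case of the proposition. Let $\epsilon_j=2^{-j-2}\delta$, and define
\[
\mathcal T_jg=g-K_{\epsilon_j}*g,\qquad \varphi_j=(\mathcal T_j-\mathcal T_{j+1})\varphi=(K_{\epsilon_{j+1}}-K_{\epsilon_j})*\varphi .
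\]
The operators commute, and $\mathcal T_j^2\varphi\to0$ uniformly. Therefore
\begin{equation}\label{eq:lp}
\varphi=(\varphi-\mathcal T_0^2\varphi)+\sum_{j\ge0}(\mathcal T_j+\mathcal T_{j+1})\varphi_j ,
\end{equation}
with uniform convergence. The first term is the convolution of $\varphi$ with a fixed smooth kernel, so its contribution to $\nu(\varphi)$ is at most $Ch^{q+1}$.

The kernel $K_{\epsilon_{j+1}}-K_{\epsilon_j}$ and its derivatives of order $q+1$ annihilate the polynomials of degree at most $q$. Subtracting Taylor polynomials of $\varphi$ gives $\|\varphi_j\|_\infty\le C\epsilon_j^s$ and $\|D^{q+1}\varphi_j\|_\infty\le C\epsilon_j^{s-q-1}$. Applying \eqref{eq:key} to the terms of \eqref{eq:lp}, we obtain
\[
|\nu(\varphi)|\le Ch^{q+1}+C\sum_{j\ge0}\big(\mu^{\lceil\beta\rceil}\epsilon_j^\beta+\epsilon_j+h\big)\,\epsilon_j^s\min\{1,(h/\epsilon_j)^{q+1}\}.
\]
For any $u>0$, splitting the sum at $\epsilon_j=h$ shows that
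\[
\sum_{j\ge0}\epsilon_j^u\min\{1,(h/\epsilon_j)^{q+1}\}\le Ch^{\min(u,q+1)}\log n .
\]
Use this with $u=s+\beta$, $u=s+1$, and $u=s$. It yields $|\nu(\varphi)|\le C\mu^{\lceil\beta\rceil}h^t\log n$ with $t=\min(s+\beta,s+1,q+1)$.

If $\varphi$ vanishes within distance $\delta$ of $\partial\cX$, then each $\varphi_j$ vanishes within distance $3\delta/4$. For large $n$ the terms $\epsilon_j+h$ can then be omitted, and the bound holds with $t=\min(s+\beta,q+1)$. Since $h$ and $\rho$ equal $n^{-1/d}$ up to logarithmic factors, the three steps prove the proposition.
\end{proof}

\begin{proposition}\label{prop:weights}
\begin{enumerate}[(a)]
\item We have
\[
\E\sum_iJ_i=o(n),\qquad \E\sum_j\{a_j^4+(a_j^0)^4\}=O(n),\qquad \E\sum_j(a_j-a_j^0)^2=o(n).
\]
\item Under (C6) and (C7), $n^{-1}\sum_{j\in S_1}a_j^l\sigma^2(\Xb_j)\to V_l$ in probability for $l=1,2$.
\end{enumerate}
\end{proposition}

\begin{proof}
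(a) We have $h^{-d}\int|M_\zb^+|\,d\zb\le2^dn$. By Proposition~\ref{prop:feas},
\[
\E\sum_iJ_i=h^{-d}\int\E\sum_i\psi_{\zb i}\,d\zb\le2^d\eta_nn+Ch^{-d}n^{-6}=o(n).
\]

Let $L_j$ be the number of recipients that have $j$ among their $k+1$ nearest respondents. We bound its moments with the cone argument of \citet{sto77}. Cover $\mathbb R^d$ by a bounded number of cones with apex $\Xb_j$, such that two directions in the same cone make an angle smaller than $\pi/3$. Within a cone, order the other sampled units by their distance from $\Xb_j$. Any unit that precedes $i$ is closer to $\Xb_i$ than $\Xb_j$ is. A recipient counted in $L_j$ is therefore preceded by at most $k$ respondents in its cone. Given all sampled covariates, units respond independently with probability at least $\lambda$. The count in each cone is thus stochastically dominated by a fixed negative binomial variable, and $\E L_j^4\le C$.

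Both $a_j$ and $a_j^0$ are at most $C(1+L_j)$, which gives the fourth moment bound. Also, $\sum_j|a_j-a_j^0|\le C\sum_iJ_i$. By the Cauchy--Schwarz inequality,
\[
\E\sum_j(a_j-a_j^0)^2\le\Big(\E\sum_j|a_j-a_j^0|\Big)^{1/2}\Big(\E\sum_j|a_j-a_j^0|^3\Big)^{1/2}=o(n).
\]

(b) By (a) and the Cauchy--Schwarz inequality, it suffices to treat
\[
\Sigma_l=\frac1n\sum_{j\in S_1}(a_j^0)^l\sigma^2(\Xb_j).
\]
Let $\Sigma_l'$ be the same statistic with only regular recipients counted in the weights. By \eqref{eq:reg}, $\E|\Sigma_l-\Sigma_l'|\to0$. By (D), these modified weights are at most $C\log n$, and deleting one unit changes $\Sigma_l'$ by at most $C(\log n)^2/n$. The Efron--Stein inequality gives ${\rm Var}(\Sigma_l')\to0$. It remains to find the limit of the mean of $\Sigma_l$ given $\cG$.

The weighted averages of densities in (C7) are equicontinuous. By passing to subsequences, we may assume that they converge uniformly with probability one. Fix an interior point $\xb$, condition on $\Xb_j=\xb$ and $R_j=1$, and write
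\[
a_j^0-w_j=\frac1k\sum_{i\in S_0}w_i\mathbf 1\{j\text{ is among the $k$ nearest respondents of }i\}.
\]
A recipient at $\xb+r\ub$ is counted when fewer than $k$ respondents other than $j$ lie in $B(\xb+r\ub,r\|\ub\|)$. By Lemma~\ref{lem:local}(b), the probability of this event converges to its analogue for a Poisson process of intensity $g_{01}(\xb)$. So does the joint probability for two recipients at $\xb+r\ub$ and $\xb+r\ub'$. By Lemma~\ref{lem:local}(a), these probabilities are at most $C\exp(-c\|\ub\|^d)$ and $C\exp\{-c\max(\|\ub\|,\|\ub'\|)^d\}$.

Integrate over the positions of the recipients, separating the diagonal and off-diagonal terms of the square. Dominated convergence and \eqref{eq:alpha} show that, uniformly in $j$, the first two conditional moments of $a_j^0-w_j$ converge to
\[
\frac{g_{10}(\xb)}{g_{01}(\xb)}\qquad\text{and}\qquad\frac{g_{20}(\xb)}{k\,g_{01}(\xb)}+\alpha_{k,d}\frac{g_{10}(\xb)^2}{g_{01}(\xb)^2}.
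\]
The same exponential bounds show that these moments are bounded uniformly in $j$ and $\xb\in\cX$. Expand $(a_j^0)^l=\{w_j+(a_j^0-w_j)\}^l$, multiply by $\sigma^2(\xb)f_{j1}(\xb)/n$, sum over $j$, and integrate over $\xb$. A last application of dominated convergence gives the limits $V_1$ and $V_2$.
\end{proof}

\end{document}
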